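# Posted Prices and Competition in Large Complement-Free Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

How many more buyers does a seller need before posted prices match the optimal auction? For one item and a fixed distribution satisfying the extreme value condition, Correa, Livanos, Pizarro and Verdugo showed that a factor of at most $e$ is needed as the market grows. We study this question in combinatorial auctions with i.i.d. buyers. The valuation distribution is fixed, has finite mean and unbounded support, and may correlate the items arbitrarily.

For XOS buyers, a schedule of item prices fixed in advance and shown to $(e+o(1))n$ buyers yields at least the optimal welfare of $n$ buyers, for infinitely many $n$. No online algorithm guarantees a smaller constant. For subadditive buyers, the upper bound holds with $e^2$. If in addition a moment of order $\alpha>1$ is finite, the *revenue* of a schedule with $C_\alpha n$ buyers reaches the optimal *welfare* of $n$ buyers, again for infinitely many $n$. These constants do not depend on the number of items. Under a multi-item form of the extreme value condition, all three bounds hold for every large $n$.

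For one item we need only a finite mean: the logarithmic average of the required factor over market sizes is asymptotically at most $e$. Finally, no uniform constant exists for bounded XOS valuations or for valuations with complements.

## 1 Introduction

Bulow and Klemperer [5] showed that attracting more buyers can be worth more than optimizing the mechanism. The *competition complexity* of a simple mechanism quantifies this: it is the factor by which the market must grow before the simple mechanism matches the optimal one. For posted prices the worst-case answer is negative. Brustle et al. [3] proved that no finite factor suffices, even for one item and i.i.d. buyers.

Correa, Livanos, Pizarro and Verdugo [7] found a way around this impossibility. They fix the distribution, let the number $n$ of buyers grow, and take the lower limit of the required factor. For one item and a distribution with extreme value index $\gamma<1$, they obtain $(1-\gamma)\Gamma(1-\gamma)^{1/\gamma}\le e$.

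Their analysis rests on the limit law of the maximum of real random variables. Large marketplaces, however, sell many different goods to buyers who value bundles. We ask whether constant competition complexity is special to one-dimensional extremes. It is not: for unbounded complement-free valuations, the constant depends neither on the distribution nor on the number of goods.

### 1.1 Our Results and Contribution

Throughout, buyers are i.i.d. from a fixed distribution with finite mean. As in [7], the large market competition complexity is a lower limit over $n$. Our main mechanism is a *price schedule*: each arrival position has a vector of item prices, chosen before the sale and never adapted to what has been sold. Table 1 collects the results.

**Welfare Guarantees.** For unbounded XOS valuations, price schedules have large market competition complexity at most $e$. This is optimal among all online algorithms. It follows from an explicit bound on the average factor over the market sizes up to any $N$. For unbounded subadditive valuations, price schedules have complexity at most $e^2$. Both bounds hold for the upper limit when the market satisfies the extreme value condition of Section 2.

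**Revenue Guarantees.** Suppose the valuations are unbounded and subadditive, with a finite moment of order $\alpha>1$. For infinitely many $n$, a decreasing price schedule with $C_\alpha n$ buyers collects the entire optimal welfare of $n$ buyers as revenue. It therefore matches every individually rational mechanism for $n$ buyers. This is a Bulow–Klemperer theorem without regularity and without independence across items.

**One Item.** Every distribution with finite mean has complexity at most $e$, and the bound holds on logarithmic average. Atoms and bounded supports are allowed. Thus the bound $e$ of [7] does not need the extreme value condition.

| Valuations | Quantity compared with optimal welfare | Worst-case large market complexity | Theorem |
|---|---|---|---|
| XOS, unbounded | welfare | $e$ | 1, 3(a) |
| Subadditive, unbounded | welfare | between $e$ and $e^2$ | 2, 3(a) |
| Subadditive, unbounded, finite $\alpha$-th moment | revenue | at most $C_\alpha$ | 4 |
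| One item | welfare | $e$ | 5 and [7] |
| XOS, bounded | welfare | no uniform bound | 3(b) |
| Monotone, unbounded | welfare | no uniform bound | 3(c) |

*Table 1. Upper bounds use price schedules. Lower bounds hold for every online algorithm.*

### 1.2 Related Work

The large market analysis of optimal stopping goes back to Kennedy and Kertz [18]; see also Livanos and Mehta [20]. Closest to our work are [7] and Kong and Murthy [19], who treat several identical units, including their competition complexity. These papers assume scalar values satisfying the extreme value condition. Braun, Buttkus and Kesselheim [2] obtain approximation ratios tending to one for several items, under monotone hazard rate assumptions.

In the worst case, Brustle et al. [4] show that a factor $O(\log(1/\varepsilon))$ recovers a $1-\varepsilon$ fraction of the optimal welfare of XOS buyers. Our results concern $\varepsilon=0$. The competition results for multi-item revenue in [1, 11, 14] assume independent items.

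We build on several pricing techniques. Pricing by XOS clauses is due to Feldman, Gravin and Lucier [15]. Inequality (4) below, and its combination with linear programming duality, adapt the $O(\log\log k)$ prophet inequality for $k$ items of Dütting, Kesselheim and Lucier [10]. Correa and Cristi [6] gave a constant-factor online algorithm for subadditive buyers, and efficient algorithms appear in [21, 22]. Lemma 6 is a version of their bound, proved with a tree in the spirit of Feige's rounding [13], and we claim no novelty for it.

Our multi-item lower bounds add random weights to a variant of the common-partition construction of Esfandiari and Hajiaghayi [12]. On the analytic side, Lemma 3 is related to Carleman's inequality and to the growth estimates of Hayman and Stewart [17]. Lemma 4 is in the spirit of the convolution inequalities of Drasin and Shea [9]. All these lemmas are proved below.

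## 2 Preliminaries

There is a set $M$ of $k$ items. A valuation is a monotone function $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$, and *XOS* if it is a maximum of non-negative additive functions, called clauses. For a vector $y$ we write $y(S)=\sum_{j\in S}y_j$.

Valuations are drawn independently from a known distribution $F$, and we always assume $\mathbf E\,v(M)<\infty$. We call $F$ *unbounded* if $v(M)$ has unbounded support. Let $W_n$ be the expected optimal welfare with $n$ buyers. For unbounded $F$, the sequence $W_n$ increases strictly to infinity, since a new buyer can receive all of $M$.

**Mechanisms.** A *price schedule* for $m$ buyers is a sequence of $m$ vectors in $\mathbb R_+^M$. The $i$-th buyer takes a utility-maximizing set of unsold items at the $i$-th prices. A *markdown schedule* is one whose prices never increase. Our guarantees hold for every tie-breaking rule. We make no claims about the time needed to compute prices.

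Let $G_m(A)$ be the optimal expected online welfare from $m$ buyers and the item set $A$, and let $G_m=G_m(M)$. Dynamic bundle prices attain this value: when $t$ further buyers remain, charge $G_t(A)-G_t(A\setminus S)$ for $S$.

We define three market sizes:

- $m_{\rm dyn}(n)$ is the least $m$ with $G_m\ge W_n$.
- $m_{\rm item}(n)$ is the least $m$ for which some schedule has expected welfare at least $W_n$.
- $m_{\rm rev}(n)$ is the least $m$ for which some schedule has expected revenue at least $W_n$.

Clearly $m_{\rm dyn}\le m_{\rm item}\le m_{\rm rev}$. For each of them, put
$$\mathcal C_\bullet(F)=\liminf_{n\to\infty}\frac{m_\bullet(n)}n,\qquad \mathcal A_\bullet(N)=\frac1{\ln N}\sum_{n=3}^N\frac1{n+1}\cdot\frac{m_\bullet(n)}n .$$
For one item and a non-constant value, $\mathcal C_{\rm dyn}=\mathcal C_{\rm item}$ is the large market competition complexity of [7]. Note that $\mathcal C_\bullet(F)\le\liminf_N\mathcal A_\bullet(N)$.

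**The Ex-Ante Curve.** For $q\ge0$, let $R(q)$ be the maximum of $\mathbf E\,v(T)$ over random bundles $T$, jointly distributed with $v$, such that $\mathbf P(j\in T)\le q$ for every item $j$. The maximum exists by weak compactness of the conditional probabilities $\mathbf P(T=S\mid v)$. For $q\le1$, adding items gives a maximizer $T_q$ with every marginal exactly $q$.

The function $R$ is concave and non-decreasing, and equals $W_1$ on $[1,\infty)$. Since $\mathbf P(T_q\ne\emptyset)\le kq$, we have $R(0+)=0$. Let $U$ be the right derivative of $R$, and let $\mu$ be the measure on $(0,1]$ with $\mu((q,1])=U(q)$.

The bundle of a uniformly random buyer in the optimal allocation is feasible for $R(1/n)$. Hence
$$W_n\le L_n:=nR(1/n)=\int\min(1,na)\,\mu(da).\tag{1}$$
In particular, $\mu$ has infinite mass when $F$ is unbounded. The *tail order* of $F$ is
$$\gamma=\inf\Big\{\beta\ge0:\int a^\beta\mu(da)<\infty\Big\}\in[0,1].$$
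As $U(q)\le R(q)/q$, a bound $R(q)=O(q^{1-\beta})$ with $\beta\ge0$ implies $\gamma\le\beta$.

**The Extreme Value Condition.** Let $V$ be uniform on $(0,1)$. We say that an unbounded $F$ satisfies the *extreme value condition* if $U(V)$ lies in a max-domain of attraction with index less than one. For one item, $U(V)$ has distribution $F$, so this is the usual condition. By [8, Theorem 1.1.6], it means that for some $\gamma\in[0,1)$ and some positive function $b$,
$$\lim_{t\to\infty}\frac{U(x/t)-U(1/t)}{b(t)}=\int_x^1u^{-1-\gamma}\,du\qquad\text{for all }x>0.\tag{2}$$
The masses $h_i=\mu((2^{-i-1},2^{-i}])$ then satisfy $h_{i+1}/h_i\to2^\gamma$, so this $\gamma$ is the tail order.

For example, let $v=Xw$, where $X$ is Pareto of parameter $\alpha>1$ and $w$ is any independent, bounded, non-zero random valuation. Rescaling $X$ shows that $q^{1/\alpha-1}R(q)$ increases to a finite positive limit as $q\downarrow0$. The monotone density theorem then gives (2).

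## 3 Welfare and Revenue Guarantees in Large Combinatorial Markets

### 3.1 Welfare Guarantees

For unbounded $F$ and $N\ge3$, define
$$\varepsilon_N=\frac1{\ln N}\left(4+\frac e2\ln\frac{W_1}{W_{2N}-W_N}\right).$$
The differences $W_{2^{i+1}}-W_{2^i}$ have an infinite sum, so infinitely many of them exceed $1/i^2$. Therefore $\liminf_N\varepsilon_N\le0$ for every unbounded $F$.

**Theorem 1.** *Let $F$ be an unbounded distribution over XOS valuations with finite mean. The following bounds hold, and markdown schedules attain them.*

*(a) For every $N\ge3$ we have $\mathcal A_{\rm item}(N)\le e+\varepsilon_N$. In particular, $\mathcal C_{\rm item}(F)\le e$.*

*(b) Under the extreme value condition, $\limsup_n m_{\rm item}(n)/n\le e$.*

**Theorem 2.** *Let $F$ be an unbounded distribution over subadditive valuations with finite mean.*

*(a) We have $\mathcal C_{\rm item}(F)\le e^2$. Under the extreme value condition, $\limsup_n m_{\rm item}(n)/n\le e^2$.*

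*(b) For every $N\ge3$ we have $\mathcal A_{\rm dyn}(N)\le12(e+\varepsilon_N)$.*

The proofs are in Appendix A. The averages show that good market sizes are plentiful. In Theorem 1, for example, the set of $n$ for which $Cn$ buyers suffice has upper logarithmic density at least $(C-e)/(C-1)$, for each $C>e$.

The next theorem, proved in Appendix B, shows that $e$ is optimal. It also explains our hypotheses and the use of a lower limit.

**Theorem 3.** *Among distributions with finite mean, over all finite item sets, the following holds.*

*(a) The supremum of $\mathcal C_{\rm dyn}(F)$ over unbounded XOS distributions is $e$.*

*(b) Its supremum over bounded XOS distributions is infinite.*

*(c) Its supremum over unbounded distributions of monotone valuations is infinite.*

*(d) Some unbounded single-item distribution has $\limsup_n m_{\rm dyn}(n)/n=\infty$.*

We do not know the optimal constant for subadditive buyers.

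### 3.2 Revenue Guarantees

When item values are correlated, no simple mechanism guarantees a positive fraction of the optimal revenue in the worst case [16]. We avoid analyzing the optimal mechanism by competing with $W_n$, which bounds the revenue of every individually rational mechanism.

**Theorem 4.** *For every $\alpha>1$ there is a constant $C_\alpha$ with the following property. If $F$ is an unbounded distribution over subadditive valuations on any finite item set, and $\mathbf E\,v(M)^\alpha<\infty$, then $\mathcal C_{\rm rev}(F)\le C_\alpha$. Under the extreme value condition, also $\limsup_n m_{\rm rev}(n)/n\le C_\alpha$. Markdown schedules attain these bounds, and one may take $C_2=1260$.*

The proof, in Appendix C, lowers the prices more slowly than welfare alone would require. If many items were sold only after large discounts, buyers would then receive so much utility that total welfare would exceed the offline optimum.

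We have not optimized $C_\alpha$, but it must depend on $\alpha$. For one item with Pareto parameter $\beta>1$, the virtual value is $(1-1/\beta)$ times the value. Hence $\mathcal C_{\rm rev}\ge(1-1/\beta)^{-\beta}$, which diverges as $\beta\downarrow1$.

## 4 Single-Item Guarantees for Every Distribution

With one item, unboundedness is unnecessary, and the average is controlled for every large $N$.

**Theorem 5.** *For one item and every value distribution $F$ with finite mean,*
$$\mathcal A_{\rm item}(N)\le e+O\!\left(\frac{\ln\ln N}{\ln N}\right),$$
*where the implied constant depends on $F$. In particular, $\mathcal C_{\rm item}(F)\le e$.*

The proof is in Appendix D. The constant is optimal, because the value $(1-\gamma)\Gamma(1-\gamma)^{1/\gamma}$ found in [7] tends to $e$ as the extreme value index tends to $-\infty$.

## A Welfare Guarantees: Proof of Theorems 1 and 2

### A.1 Pricing: Technical Preliminaries

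Let $u(y,A)=\mathbf E\max_{S\subseteq A}(v(S)-y(S))$. For $r\ge1$, an *$r$-ladder* is a sequence of vectors $0=y^0\le y^1\le\dots\le y^m$ such that
$$u(y^t,A)\ge r\,(y^{t+1}-y^t)(A)\qquad\text{for all }A\subseteq M\text{ and }t<m.\tag{3}$$

**Lemma 1.** *Given an $r$-ladder, offer an item set $B$ to $m$ buyers at the prices $y^{m-1},\dots,y^0$. The expected welfare is at least $y^m(B)$. If $r>1$ and $B=M$, the expected revenue is at least $(r\,y^m(M)-W_m)/(r-1)$.*

*Proof.* Let $A_t$ be the unsold set when $y^t$ is posted, and let
$$D=\sum_{t<m}\mathbf E\,(y^{t+1}-y^t)(A_t)\ge0.$$
An item sold at price $y^s_j$ belongs to $A_t$ exactly when $t\ge s$. An item that is never sold belongs to every $A_t$. By telescoping, the expected revenue is $y^m(B)-D$.

The current buyer is independent of $A_t$, so (3) shows that the total expected utility is at least $rD$. The expected welfare is thus at least $y^m(B)+(r-1)D$. It is also at most $W_m$, which bounds $D$ and gives the revenue claim. ∎

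Suppose $v$ is subadditive. Let $A$ be a random set, independent of $(v,T_q)$, that contains each item with probability at least $\pi$. The bundle $T_q\setminus A$ has marginals at most $(1-\pi)q$. Subadditivity and concavity give
$$\mathbf E\,v(T_q\cap A)\ge R(q)-R((1-\pi)q)\ge\pi q\,U(q).\tag{4}$$

**Lemma 2.** *Let $y\ge0$ and $q\in(0,1]$. There is a vector $d\ge0$ such that $u(y,A)\ge d(A)$ for all $A$, and*
$$d(M)\ge\begin{cases}R(q)-q\,y(M)&\text{for XOS valuations},\\ q\,U(q)-q\,y(M)&\text{for subadditive valuations}.\end{cases}$$

*Proof.* Put $\phi(A)=\mathbf E\,v(T_q\cap A)$. We first find $w\ge0$ with $w(A)\le\phi(A)$ for all $A$.

In the XOS case, let $c$ be a clause attaining $v(T_q)$, and take $w_j=\mathbf E[c_j\mathbf 1_{j\in T_q}]$. Then $w(M)=R(q)$.

In the subadditive case, duality says that the largest possible $w(M)$ is the minimum of $\sum_A\lambda_A\phi(A)$ over fractional covers $\lambda$ of $M$. Dividing a cover by its total weight $\Lambda$ gives a random set with marginals at least $1/\Lambda$. By (4), $\sum_A\lambda_A\phi(A)\ge qU(q)$.

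Now set $d=(w-qy)^+$. For $A'=\{j\in A:d_j>0\}$, buying $T_q\cap A'$ gives $u(y,A)\ge(w-qy)(A')=d(A)$. ∎

### A.2 Comparing Market Sizes: Technical Preliminaries

The constant $e$ comes from the following inequality.

**Lemma 3.** *Let $d$ and $\nu$ be step functions on a compact interval $J$, with values in $[d_-,d_+]\subset(0,\infty)$ and $[1,N]$, respectively. Suppose that $\int_x^yd(z)\,dz\le\nu(y)\,d(x)$ for all $x<y$ in $J$. Then*
$$\int_J\frac{dx}{\nu(x)}\le e+\frac e2\ln\frac{Nd_+}{d_-}.$$

*Proof.* Change variables by $dt=dx/\nu(x)$, so that $t$ ranges over $[0,T]$ with $T=\int_Jdx/\nu$. We may assume $T>e$. Let $f(t)=\ln\nu(x(t))$ and $h(t)=\ln d(x(t))$. For $t\le T-e$, the hypothesis gives
$$\int_0^e\exp\big(f(t+r)+h(t+r)\big)\,dr\le\exp\big(f(t+e)+h(t)\big).$$
Taking logarithms and applying Jensen's inequality yields
$$1\le\frac1e\int_0^e\big[f(t+e)-f(t+r)+h(t)-h(t+r)\big]\,dr.$$
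Integrate over $t\in[0,T-e]$. For fixed $r$, the terms in $f$ telescope to at most $(e-r)\ln N$. The terms in $h$ telescope to at most $r\ln(d_+/d_-)$. Hence $T-e\le\frac e2\ln(Nd_+/d_-)$. ∎

The next lemma reduces a comparison for an arbitrary market to a computation for a power law.

**Lemma 4.** *Let $F$ be unbounded with tail order $\gamma<1$. Let $\kappa_n$ and $\kappa$ be measurable functions on $(0,\infty)$, all bounded below by $-K\min(x,1/x)$. Suppose that $\liminf_{n\to\infty,\,x'\to x}\kappa_n(x')\ge\kappa(x)$ for almost every $x$. Put*
$$I=\int_0^\infty\kappa(x)x^{-1-\gamma}\,dx,\qquad I_n=\int\kappa_n(na)\,\mu(da).$$

*(i) If $I>0$, then $I_n>0$ for infinitely many $n$.*

*(ii) Under the extreme value condition, $\liminf_nI_n/b(n)\ge I$.*

*Proof.* (i) Choose $0\le\beta\le\gamma<\beta'<1$, with $\beta<\gamma$ unless $\gamma=0$. Then $\int a^\beta d\mu=\infty$ and $\int a^{\beta'}d\mu<\infty$. Define
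$$\Phi(x,c)=\min\big(cx^{-1-\beta},\,cx^{-1-\beta'}\big).$$
Both $\Phi(x,\kappa_n(x))$ and $\Phi(x,\kappa(x))$ are at least $-D(x)$, where $D(x)=K\min(x^{-\beta'},x^{-2})$ is decreasing and integrable. By Fatou's lemma, we can take $\beta,\beta'$ so close to $\gamma$ that $\int\Phi(x,\kappa(x))\,dx>0$.

Suppose that $I_n\le0$ for all $n\ge n_0$, and set
$$J(a)=a\sum_{n\ge n_0}\Phi\big(na,\kappa_n(na)\big).$$
Write this sum as an integral over $x$, with $n=\lceil x/a\rceil$. The integrand is at least $-D(x)$, so $J\ge-\int D$. Fatou's lemma also gives $\liminf_{a\downarrow0}J(a)>0$. Fix $c,a_0>0$ with $J\ge c$ on $(0,a_0)$.

Let $w_N(t)=\min(t^{-\beta},Nt^{-\beta'})$. The ratio $w_N(n)/w_N(1/a)$ lies between $(na)^{-\beta}$ and $(na)^{-\beta'}$. Therefore
$$0\ge\sum_{n\ge n_0}\frac{w_N(n)}nI_n\ge\int w_N(1/a)J(a)\,d\mu\ge c\int_{(0,a_0)}w_N(1/a)\,d\mu-\mu([a_0,1])\int D .$$
The exchange of sum and integral is valid because the negative parts contribute at most $N\int a^{\beta'}d\mu\cdot\int D<\infty$. As $N\to\infty$, the weight $w_N(1/a)$ increases to $a^\beta$. The right-hand side tends to infinity, a contradiction.

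(ii) Let $\mu_n$ be the image of $\mu/b(n)$ under $a\mapsto na$. By (2), $\mu_n$ converges weakly to $x^{-1-\gamma}dx$ on each interval $[1/c,c]$. Fatou's lemma, applied to a Skorokhod coupling, gives
$$\liminf_n\int_{[1/c,c]}\kappa_n\,d\mu_n\ge\int_{1/c}^c\kappa(x)x^{-1-\gamma}\,dx.$$
It remains to control the tails. For $i=\lfloor\log_2n\rfloor$, (2) gives $h_i=O(b(n))$. Since $h_{l+1}/h_l\to2^\gamma\in[1,2)$, there is $\theta\in(1,2)$ such that $h_{i+j}=O(\theta^{|j|}b(n))$, uniformly over $j\ge-i$ and large $n$. So the integral of $\min(x,1/x)$ against $\mu_n$ outside $[1/c,c]$ tends to zero as $c\to\infty$, uniformly in large $n$. ∎

### A.3 Proof of Theorem 1: XOS Valuations

For any unbounded $F$, define
$$g_0=0,\qquad g_{t+1}=g_t+\max_{n\ge3}\frac{L_n-g_t}n.\tag{5}$$
We have $L_n\to\infty$ and $L_n/n\to0$. So the maximum is attained and positive, and $g_t\to\infty$. If $q_t\le1/3$ is the reciprocal of a maximizer, then
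$$g_{t+1}=(1-q_t)g_t+R(q_t).\tag{6}$$

**Proposition 1.** *Let $m_g(n)=\min\{m:g_m\ge W_n\}$. For every $N\ge3$,*
$$\sum_{n=3}^N\frac{m_g(n)}{n(n+1)}\le(e+\varepsilon_N)\ln N.$$
*Under the extreme value condition, $\limsup_n m_g(n)/n\le e$.*

*Proof.* Interpolate $g$ linearly, let $d(x)$ be its right derivative, and put $\xi_n=g^{-1}(W_n)$. Then $m_g(n)=\lceil\xi_n\rceil$. By (5) and (1),
$$n\,d(x)\ge L_n-g(x)\ge W_n-g(x)\qquad(n\ge3).\tag{7}$$
On $[0,\xi_N]$, let $\nu(x)=\min\{n\ge3:\xi_n\ge x\}$. Taking $n=\nu(y)$ in (7) verifies the hypothesis of Lemma 3. Taking $n=2N$ gives $d\ge(W_{2N}-W_N)/(2N)$, and (6) gives $d\le W_1$.

Since $1/\nu(x)\ge\sum_{n=\nu(x)}^N\frac1{n(n+1)}$, we obtain
$$\sum_{n=3}^N\frac{\xi_n}{n(n+1)}\le\int_0^{\xi_N}\frac{dx}{\nu(x)}\le e+\frac e2\ln\frac{2N^2W_1}{W_{2N}-W_N}.$$
Rounding up adds at most $1/3$, and $e+\frac e2\ln2+\frac13<4$. This proves the first claim.

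For the second, let $n'=\lceil en\rceil$. Apply Lemma 4(ii) to the kernels $-x\mathbf 1_{x\le1}$ and $\min(1,ex)-\min(1,x)$. Using (1) and $(e^\gamma-1)/\gamma\ge1$, with the value $1$ at $\gamma=0$, we get
$$n(L_{n+1}-L_n)\le\frac{(1+o(1))\,b(n)}{1-\gamma},\qquad L_{n'}-L_n\ge\frac{(1-o(1))\,b(n)}{1-\gamma}.$$
By (7), the time that $g$ needs to cross $[L_n,L_{n+1}]$ is at most
$$\frac{n'(L_{n+1}-L_n)}{L_{n'}-L_{n+1}}\le e+o(1).$$
Summing gives $\xi_n\le g^{-1}(L_n)\le(e+o(1))n$. ∎

*Proof of Theorem 1.* Build a $1$-ladder by $y^{t+1}=y^t+d$, where $d$ comes from Lemma 2 with $y=y^t$ and $q=q_t$. Then $y^{t+1}(M)\ge(1-q_t)y^t(M)+R(q_t)$, so $y^m(M)\ge g_m$ by (6). Lemma 1 gives a markdown schedule with welfare at least $g_m$. Proposition 1 completes the proof. ∎

### A.4 Proof of Theorem 2(a): Subadditive Valuations and Item Prices

**Lemma 5.** *Let the valuations be subadditive. Take $q_1,\dots,q_m\in[0,1]$, and set $\pi_1=1$ and $\pi_{i+1}=(1-q_i)\pi_i$. Some price schedule has expected welfare at least $\sum_i\rho_i$, where*
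$$\rho_i=\max\big\{R(q_i)-R((1-\pi_i)q_i),\ (1-k(1-\pi_i))R(q_i)\big\}.$$

*Proof.* By backward induction we construct prices for buyers $i,\dots,m$, a number $c_i$ and a vector $y_i\ge0$ with two properties:

- From any set $A$, these buyers yield expected welfare at least $c_i+y_i(A)$.
- $c_i+\pi_iy_i(M)\ge\sum_{t\ge i}\rho_t$.

Start with $c_{m+1}=0$ and $y_{m+1}=0$. Offer buyer $i$ the prices $y_{i+1}$. The welfare from $A$ is then at least
$$f(A):=c_{i+1}+y_{i+1}(A)+u(y_{i+1},A)\ge c_{i+1}+(1-q_i)y_{i+1}(A)+\mathbf E\,v(T_{q_i}\cap A).$$
Let $A$ be any random set with marginals at least $\pi_i$. By (4) and the bound $\mathbf P(A=M)\ge1-k(1-\pi_i)$,
$$\mathbf Ef(A)\ge c_{i+1}+\pi_{i+1}y_{i+1}(M)+\rho_i.$$
By linear programming duality, the minimum of $\mathbf Ef(A)$ over these random sets equals
$$\max\{c+\pi_iy(M):\ y\ge0,\ c+y(A)\le f(A)\text{ for all }A\}.$$
Take $(c_i,y_i)$ to be a maximizer. Since $\pi_1=1$, the case $i=1$ proves the lemma. ∎

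*Proof of Theorem 2(a).* **The case $\gamma=1$.** Infinitely many $n$ satisfy $R(1/(8kn))\ge\frac23R(1/n)$. Otherwise, iteration would give $R(q)=O(q^\eta)$ for some $\eta>0$, and then $\gamma<1$.

For such an $n$, apply Lemma 5 with $m=2n$ and $q_i=1/(8kn)$. Here $k(1-\pi_i)\le1/4$, so the welfare is at least $\frac32nR(1/(8kn))\ge L_n$. Thus $\mathcal C_{\rm item}(F)\le2$.

**The case $\gamma<1$.** Fix $C>e^2$. Let $m=\lceil Cn\rceil$ and $s=1/(1-\gamma)$, and define
$$\pi(t)=1-t^s,\qquad z(t)=-\frac{\pi'(t)}{\pi(t)}.$$
Convexity of $t^s$ gives
$$\frac{t^{s-1}}{1-t}\le z(t)\le\frac1{1-t}.\tag{8}$$
Apply Lemma 5 with $\pi_i=\pi((i-1)/m)$ and $q_i=1-\pi_{i+1}/\pi_i$. Concavity of $\pi$ gives $q_i\le1/(m-i+1)$.

Let $\tau$ have distribution function $t^s$ on $(0,1)$, and let $V$ be an independent uniform variable. Put $\iota=\lceil m\tau\rceil$ and $Q_n=q_\iota(1-\pi_\iota V)$. As $\mathbf P(\iota=i)=\pi_iq_i$, the welfare is at least
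$$\sum_i\int_{(1-\pi_i)q_i}^{q_i}U(q)\,dq=\mathbf E\,U(Q_n)=\int\mathbf P(Q_n<a)\,\mu(da).$$
By (1), the welfare minus $W_n$ is at least $\int\kappa_n(na)\,d\mu$, where
$$\kappa_n(x)=\mathbf P(nQ_n<x)-\min(1,x).$$

We check the hypotheses of Lemma 4. Since $nQ_n\le1/(1-\tau)$, we have $\mathbf P(nQ_n\ge x)\le s/x$ for $x\ge1$. Hence $\kappa_n(x)\ge-s\min(x,1/x)$. Also, $nQ_n\to Z/C$ almost surely, where $Z=z(\tau)(1-\pi(\tau)V)$. So we may take $\kappa(x)=\mathbf P(Z<Cx)-\min(1,x)$.

Suppose $\gamma>0$. The density of $\tau$ is $\pi z$, and $(1-\pi(t))^{1-\gamma}=t$. By (8) and Jensen's inequality,
$$(1-\gamma)\,\mathbf EZ^{-\gamma}=\int_0^1z(t)^{1-\gamma}(1-t)\,dt\ge\int_0^1\big(t(1-t)\big)^\gamma dt\ge e^{-2\gamma}.$$
Therefore
$$I=\frac1\gamma\left(C^\gamma\,\mathbf EZ^{-\gamma}-\frac1{1-\gamma}\right)>0.$$
If $\gamma=0$, then $\tau$ is uniform and $Z\le1/(1-\tau)$. In this case $I=\ln C-1-\mathbf E\ln Z\ge\ln C-2>0$.

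By Lemma 4, $m_{\rm item}(n)\le\lceil Cn\rceil$ for infinitely many $n$, and for all large $n$ under the extreme value condition. Let $C\downarrow e^2$. ∎

### A.5 Proof of Theorem 2(b): Subadditive Valuations on Average

**Lemma 6** (cf. [6, 13]). *Let the valuations be subadditive, let $y=y^m$ be the last vector of a $1$-ladder, and let $N\ge2$. Then $G_{N+m}\ge\frac56y(M)+\frac16L_N$.*

*Proof.* The function $\tilde v(S)=\max_{S'\subseteq S}(v(S')-y(S'))$ is monotone and subadditive. For $T=T_{1/N}$ we have $N\,\mathbf E\,\tilde v(T)\ge L_N-y(M)$.

Label the edges of the infinite rooted $N$-ary tree with independent copies of $T$. Let $h_j$ be the length of the longest path from the root whose labels all contain $j$. This is the height of a critical Galton–Watson tree with offspring law $\mathrm{Bin}(N,1/N)$, so it is almost surely finite. Let $\mathcal H$ be the law of the vector $h$. For independent $T_l\sim T$ and $h^l\sim\mathcal H$, the vector
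$$\Big(\max_{l\le N}\,(1+h^l_j)\mathbf 1_{j\in T_l}\Big)_{j\in M}\tag{9}$$
again has law $\mathcal H$.

The algorithm draws $\theta\sim\mathcal H$. For each buyer $i\le N$, it draws $T_i$ conditionally on $v_i$, and an independent $h^i\sim\mathcal H$. It reserves for her each unreserved $j\in T_i$ with $h^i_j\ge\theta_j$. She receives the subset $S_i$ of her reserved items that maximizes $v_i-y$.

Fix $i$. Form $h'$ as in (9), from the pairs $(T_l,h^l)$ with $l<i$ and $N-i+1$ fresh pairs. The vectors $h^i,\theta,h'$ are i.i.d. and independent of $(v_i,T_i)$. If $\theta_j\ge h'_j$, no earlier buyer has reserved $j$. So buyer $i$ reserves at least
$$T_i\cap\{j:h^i_j\ge\theta_j\ge h'_j\}.$$
The six orderings of the three vectors give identically distributed sets that cover $T_i$. By subadditivity, $\mathbf E[v_i(S_i)-y(S_i)]\ge\mathbf E\,\tilde v(T)/6$.

Finally, sell all unallocated items to the last $m$ buyers using Lemma 1. The total expected welfare is at least $y(M)+(L_N-y(M))/6$. ∎

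*Proof of Theorem 2(b).* By Proposition 1, it suffices to prove $G_{12m}\ge g_m$ for $m\ge1$.

Put $N=6m$, $x=U(1/N)$ and $\lambda=R(1/N)-x/N\ge0$. Concavity gives $R(q)\le\lambda+qx$ for all $q$. By (6), the numbers $D_t=x+t\lambda-g_t$ satisfy
$$D_0=x,\qquad D_{t+1}\ge(1-q_t)D_t+\big(\lambda+q_tx-R(q_t)\big).\tag{10}$$
In particular, $D_t\ge0$.

For $q=q_t\le1/3$, define $q'\in(0,q)$ by $(1-q')^2=1-q$. Then $q/(q-q')=1+(1-q)^{-1/2}<9/4$. Concavity also gives $R(q)\le\lambda+q'x+(q-q')U(q')$. Hence
$$\lambda+qx-R(q)\ge(q-q')\big(x-U(q')\big)^+\ge\tfrac49\,q\,\big(x-U(q')\big).\tag{11}$$

Build a $1$-ladder by taking, for each $t<m$, two steps of Lemma 2 with parameter $q'$. These two steps raise the total price from $Y_t$ to $Y_{t+1}\ge(1-q)Y_t+qU(q')$. Starting from $Y_0=0$, induction with (10) and (11) gives $x-Y_t\le\frac94D_t$.

Add $4m$ steps with parameter $1/N$. The ladder now has $6m$ steps, and its final total price $Y$ satisfies
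$$x-Y\le\tfrac94(1-1/N)^{4m}D_m\le\tfrac94e^{-2/3}D_m\le\tfrac65D_m.$$
Since $L_N=x+N\lambda$, Lemma 6 yields
$$G_{12m}\ge\tfrac56Y+\tfrac16(x+N\lambda)\ge x+m\lambda-D_m=g_m.\qquad∎$$

## B Tightness: Proof of Theorem 3

Fix integers $r,B\ge2$. The items are all functions $z:[B]^r\to[r]$. Write $\|S\|=|S|/|M|$, and let $T_{c,i}=\{z:z(c)=i\}$ for $c\in[B]^r$ and $i\in[r]$.

A buyer has a uniform type $t\in[B]$ and an independent weight $X\ge0$. Her valuation is the XOS function
$$v(S)=X\max\{\|S\cap T_{c,i}\|:\ c_i=t\}.$$
Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the ordered weights of $n\ge r$ buyers. Let $c$ list the types of the top $r$ buyers, and give $T_{c,i}$ to the $i$-th of them. This shows that
$$W_n\ge\frac1r\sum_{i\le r}\mathbf EX_{(i)}.\tag{12}$$

**Lemma 7.** *Let $y_0\ge0$ and $y_{m+1}=y_m+\mathbf E(X-y_m)^+/r$. Then, for every $A$,*
$$G_m(A)\le y_m\|A\|+\frac r{\sqrt B}(y_m-y_0).$$

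*Proof.* Put $\delta_{c,i}=\|A\cap T_{c,i}\|-\|A\|/r$. For a uniform item $z$, the coordinates $z(c)$ are independent. The functions $\mathbf E[\mathbf 1_A\mid z(c)]-\|A\|$ are therefore projections of $\mathbf 1_A$ onto mutually orthogonal subspaces. Their squared norms are $r\sum_i\delta_{c,i}^2$, so Bessel's inequality gives $\sum_{c,i}\delta_{c,i}^2\le1$.

Each pair $(c,i)$ belongs to exactly one type. By the Cauchy–Schwarz inequality,
$$\mathbf E_t\max_{c_i=t}\|A\cap T_{c,i}\|\le\|A\|/r+B^{-1/2}.$$
Consequently,
$$\mathbf E\max_{S\subseteq A}\big(v(S)-y_m\|S\|\big)\le\mathbf E(X-y_m)^+\big(\|A\|/r+B^{-1/2}\big).$$
The lemma follows by induction from $G_{m+1}(A)=\mathbf E\max_{S\subseteq A}(v(S)+G_m(A\setminus S))$. ∎

*Proof of (a).* The upper bound is Theorem 1. For the lower bound, let $\mathbf P(X>x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>1$, and take $y_0=1$. Then
$$y_{m+1}=y_m+\frac{y_m^{1-\alpha}}{r(\alpha-1)},\qquad\text{so}\qquad y_m^\alpha\sim\frac{\alpha m}{(\alpha-1)r}.$$
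Jensen's inequality for uniform order statistics gives $\mathbf EX_{(i)}\ge(n/i)^{1/\alpha}$. By (12), $W_n\ge\sigma_r(n/r)^{1/\alpha}$, where $\sigma_r=\frac1r\sum_{i\le r}(r/i)^{1/\alpha}$ tends to $\alpha/(\alpha-1)$. Lemma 7 implies
$$\mathcal C_{\rm dyn}(F)\ge\frac{\alpha-1}\alpha\left(\frac{\sigma_r}{1+r/\sqrt B}\right)^\alpha.$$
As $B\to\infty$ and then $r\to\infty$, this tends to $(\alpha/(\alpha-1))^{\alpha-1}$. That value tends to $e$ as $\alpha\to\infty$. ∎

*Proof of (b).* Let $X=1-V^r$ with $V$ uniform, and choose $B$ so that $r/\sqrt B\le2^{-r}$. The $r$-th smallest of $n$ uniform variables has $r$-th moment
$$\prod_{j=0}^{r-1}\frac{r+j}{n+1+j}\le(2r/n)^r.$$
By (12), $1-W_n\le(2r/n)^r$.

For $n>4r$, take $y_0=1-(4r/n)^r$. For $y\in[y_0,1]$ we have $\mathbf E(X-y)^+\le(1-y)\,4r/n$. Hence $1-y_m\ge(1-y_0)(1-4/n)^m$, and Lemma 7 gives
$$1-G_m\ge(4r/n)^r\big((1-4/n)^m-2^{-r}\big).$$
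So $G_m\ge W_n$ forces $(1-4/n)^m\le2^{1-r}$. It follows that $\mathcal C_{\rm dyn}(F)\ge(r-1)(\ln2)/4$, which is unbounded in $r$. ∎

*Proof of (c).* Take $r=2$ and let $X$ be exponential with mean one. Change the valuation: $v(S)=X$ if $S$ contains some $T_{c,i}$ with $c_i=t$, and $v(S)=0$ otherwise. The allocation used for (12) gives
$$W_n\ge\mathbf E(X_{(1)}+X_{(2)})\ge2\ln n-1.$$

Once an online algorithm has allocated a superset of $T_{c,i}$, the only set of this form that can remain is $T_{c,3-i}$. Only one type wants it. For $m\ge B$, this gives
$$G_m\le\mathbf E\max_{l\le m}X_l+\mathbf E\max_{l\le m}X_l\mathbf 1_{t_l=1}\le(1+\ln m)+(1+\ln(m/B)).$$
Therefore $\mathcal C_{\rm dyn}(F)\ge e^{-3/2}\sqrt B$. ∎

*Proof of (d).* Take integers $S_i$ with $S_1$ large, $n_i=S_i^2$ and $S_{i+1}\ge2n_ie^{S_i}$. Define the value $X$ by
$$\mathbf P(X>i-e^{-s})=\frac{\max(S_i-s,1)}{n_i}\qquad(i\ge1,\ s\ge0).$$
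Let $H(x)=\mathbf E(X-x)^+$, so that $G_{m+1}=G_m+H(G_m)$. We have $H(i-1)\le2/S_i$, so the mean is finite. For $0\le s\le S_i-1$,
$$H(i-e^{-s})\le e^{-s}(S_i+1-s)/n_i.\tag{13}$$
Moreover,
$$i-W_{n_i}\le\int_0^i\mathbf P(X\le x)^{n_i}dx\le(i-1)e^{-S_i}+\int_0^\infty e^{-s-(S_i-s)^+}ds\le2S_ie^{-S_i}.$$

While $G_m\in[i-1,i)$, write $G_m=i-e^{-s}$ and $w=S_i+1-s$. At the first $m$ with $G_m\ge i-1$, we have $G_m\le i-1+2/S_i$, and hence $w\ge S_i$. While $w\ge2$, (13) shows that one step multiplies $w$ by at least $1-2/n_i$.

To reach $W_{n_i}$, the quantity $w$ must first fall to $1+\ln(2S_i)$ or below. This takes $\Omega(n_i\ln S_i)$ steps, so $m_{\rm dyn}(n_i)/n_i\to\infty$. ∎

## C Revenue Guarantees: Proof of Theorem 4

Hölder's inequality gives $R(q)\le(\mathbf E\,v(M)^\alpha)^{1/\alpha}(kq)^{1-1/\alpha}$. Hence $\gamma\le1/\alpha<1$.

Fix integers $r\ge2$ and $\ell\ge1$, to be chosen later. We build an $r$-ladder. Set $y^t=0$ for $t\le r$. For $t>r$, set $y^t=y^{t-1}+d/r$, where $d$ comes from Lemma 2 with $y=y^{t-1}$ and $q=r/t$. Since $U$ vanishes on $[1,\infty)$, every $t\ge1$ satisfies
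$$t\,y^t(M)\ge(t-1)\,y^{t-1}(M)+U(r/t).$$
Therefore
$$y^m(M)\ge\frac1m\sum_{t=1}^mU(r/t)\ge\int\Big(1-\frac r{ma}\Big)^+\mu(da).$$

Take $m=r\ell n$. By Lemma 1 and (1), the revenue minus $W_n$ is at least $\int\kappa(na)\,d\mu$, where
$$\kappa(x)=\frac{r\,(1-1/(\ell x))^+-\min(1,r\ell x)}{r-1}-\min(1,x).$$
This function is continuous, and $|\kappa(x)|=O(\min(x,1/x))$. For $0<\beta<1$, direct integration gives
$$\int_0^\infty\kappa(x)x^{-1-\beta}dx=\frac{\ell^\beta\psi(\beta)-1}{\beta(1-\beta)},$$
where
$$\psi(\beta)=\frac r{r-1}\cdot\frac{1-\beta}{1+\beta}\left(1-r^{\beta-1}\,\frac{1+\beta}{1-\beta}\right).$$
Note that $\psi(0)=1$. By dominated convergence, the integral at $\beta=0$ equals $\ln\ell+\psi'(0)$.

Choose $r$ with $r^{1-1/\alpha}>(\alpha+1)/(\alpha-1)$. Then $\psi>0$ on $[0,1/\alpha]$. The function $(1+\beta)/(1-\beta)$ is log-convex on this interval, so both non-constant factors of $\psi$ are log-concave. Thus $\ln\psi(\beta)/\beta$ is non-increasing.

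Choose $\ell>\psi(1/\alpha)^{-\alpha}$. The integral is then positive for every $\beta\in[0,1/\alpha]$, and in particular for $\beta=\gamma$. Lemma 4 proves both claims with $C_\alpha=r\ell$.

For $\alpha=2$, take $r=36$. Then $\psi(1/2)=6/35$, so $\ell=35$ works and $C_2=1260$. ∎

## D Single-Item Guarantees: Proof of Theorem 5

We may assume that the value $X$ is not constant. Let $H(u)=\mathbf E(X-u)^+$. The schedule $G_{m-1},\dots,G_0$ attains $G_m$, where $G_{m+1}=G_m+H(G_m)$. The sequence $G_m$ increases to the essential supremum of $X$, and every $W_n$ is strictly below that value.

We apply Lemma 3 after a logarithmic change of scale. Fix $N\ge3$ and set
$$K=2+\ln N,\qquad z=W_N,\qquad\delta=H(z)>0,\qquad\omega=z+KN\delta,\qquad\sigma(u)=-\ln(\omega-u).$$
For $0\le u\le z$ we have $u+H(u)\le z+\delta<\omega$, so we can define
$$d(u)=\sigma(u+H(u))-\sigma(u)=-\ln\Big(1-\frac{H(u)}{\omega-u}\Big).$$

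Since $z-u\le NH(u)$ and $\delta\le H(u)$,
$$d(u)\ge\frac{H(u)}{\omega-u}\ge\frac1{(K+1)N}.\tag{14}$$
For an upper bound, let $p=\mathbf P(X>\mathbf EX)<1$. If $\mathbf EX\le u\le z$, then $H(u)\le\delta+p(z-u)$. So $H(u)/(\omega-u)\le\max(p,1/2)$, and $d(u)\le d_+$ for a constant $d_+$ that depends only on $F$.

**Claim 1.** *For $n\le N$ and $0\le u\le z$, we have $\sigma(W_n)-\sigma(u)\le(1+4/K)\,n\,d(u)$.*

*Proof.* Let $X_i'=\min(\max(X_i,u),z)$ and $Z_i=(\omega-X_i')/(\omega-u)\in(0,1]$. We use three facts:
$$\max_iX_i\le\max_iX_i'+\sum_i(X_i-z)^+,\qquad\omega-\max_iX_i'\ge KN\delta,\qquad\min_iZ_i\ge\prod_iZ_i.$$
Together they give
$$\omega-W_n\ge\Big(1-\frac n{KN}\Big)\mathbf E\big(\omega-\max_iX_i'\big)\ge\Big(1-\frac n{KN}\Big)(\omega-u)(\mathbf EZ_1)^n.$$
Here $\mathbf EZ_1=e^{-d(u)}+\delta/(\omega-u)\le1$, so $-\ln\mathbf EZ_1\le d(u)-\delta/(\omega-u)$. Taking logarithms,
$$\frac{\sigma(W_n)-\sigma(u)}n\le d(u)+\frac1{(K-1)N}-\frac\delta{\omega-u}=d(u)+\frac1{K(K-1)N}+\frac{z-u}{KN(\omega-u)}.$$
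By (14) and $z-u\le NH(u)$, the last two terms are at most $3d(u)/K$ and $d(u)/K$. ∎

Interpolate $m\mapsto\sigma(G_m)$ linearly, and let $\xi_n$ be the time at which it reaches $\sigma(W_n)$. Then $\xi_1=1$ and $m_{\rm item}(n)=\lceil\xi_n\rceil$.

Put $\theta=1+4/K$. By Claim 1, Lemma 3 applies on $[1,\xi_N]$ to the slope $x\mapsto d(G_{\lfloor x\rfloor})$ and the function $\nu(x)=\theta\min\{n\ge3:\xi_n\ge x\}$. As in Proposition 1, we obtain
$$\sum_{n=3}^N\frac{\xi_n-1}{n(n+1)}\le\theta\Big(e+\frac e2\ln\big(\theta(K+1)N^2d_+\big)\Big)=e\ln N+O(\ln\ln N).$$
Replacing $\xi_n-1$ by $\lceil\xi_n\rceil$ adds at most $2/3$. Dividing by $\ln N$ proves the theorem. ∎
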